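# One Sum Is Enough: A Short Proof of the Full Calibration Guarantee for KCal

Claude

*Autonomous unpublished manuscript*

## Abstract

KCal (Lin, Trivedi and Sun, 2023) calibrates a neural network by running a kernel classifier on a learned embedding. Its main theorem bounds the full calibration error uniformly over inputs. The known proof imports a uniform convergence theorem for kernel density estimates, bounds the class frequencies separately, and passes both errors through a ratio. This paper gives a direct proof. An error at one point makes a certain i.i.d. sum nonnegative on a whole ball around that point. The sum has negative mean, so integrating its exponential moment shows that no such ball is likely to exist. This takes only $e^x\le 1+x+x^2$, Markov's inequality and Tonelli's theorem. No VC theory, symmetrization, covering or imported concentration inequality is used. The argument also removes the factor $3K+1$ from the original bound, controls all $K$ classes together in $\ell_1$, and reproves the companion pointwise theorem.

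## 1 Introduction

The class probabilities reported by deep networks often disagree with observed frequencies (Guo et al., 2017). When a decision depends on several competing classes, the whole predicted vector has to be reliable. Let $X$ be an input, $Y\in[K]$ its label, and $\hat{\mathbf p}(X)$ a predicted probability vector.

**Definition 1** (Full Calibration Error; cf. Vaicenavicius et al., 2019).
$$
\mathrm{CE}(\hat{\mathbf p}):=\operatorname*{ess\,sup}_{X}\ \sum_{k=1}^K\big|\hat p_k(X)-\mathbb P\{Y=k\mid \hat{\mathbf p}(X)\}\big| .
$$

Lin et al. (2023, Theorem 3.4) bound the largest term of this sum for KCal. Suppose the embedding has dimension $d$, and the class densities on it are $\alpha$-Hölder and bounded away from zero. Let $m$ be the size of the rarest class in the calibration set, and put $r_m:=(\log m/m)^{\alpha/(d+2\alpha)}$. For a bandwidth of order $r_m^{1/\alpha}$ and some constants $B,C$, their theorem states
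$$
\mathbb P\Big\{\sup_{X,k}\big|\hat p_k(X)-\mathbb P\{Y=k\mid\hat{\mathbf p}(X)\}\big|>(3K+1)\,C\,r_m\Big\}
\le K\Big(m^{-1}+m^{-B\frac{2\alpha}{d+2\alpha}m^{d/(d+2\alpha)}}\Big). \tag{1}
$$

The hard part of (1) is the supremum over $X$, which they obtain from Theorem 2 of Jiang (2017). We avoid density estimation altogether. Whether a weighted label frequency exceeds a threshold is decided by the sign of a single sum, and we control that sign directly.

**Summary of Contributions:**

- We give a self-contained proof of (1) in which one exponential moment handles the bias, the noise, the random denominator and the supremum.
- We obtain the stronger bound $\mathrm{CE}(\hat{\mathbf p})\le Cr_m$, with failure probability $N^{-s}$ for any prescribed $s\ge 1$. Here $N\ge Km$ is the size of the calibration set, and $C$ does not depend on $K$.
- We recover the pointwise theorem of Lin et al. from the same computation.
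- We clarify the hypotheses. No density is both continuous on $\mathbb R^d$ and bounded away from zero on its support, as the original proof requires. Our assumptions follow from the ones that proof uses, and they also admit ordinary supports such as cubes and balls.

## 2 Related Work

Uniform rates for kernel smoothers are classical, and the rate $r_m$ is not new. We group earlier work by proof technique.

**Empirical processes:** Giné and Guillou (2002) and Einmahl and Mason (2005) combine entropy bounds with Talagrand's inequality. Jiang (2017) uses a relative VC inequality and approximates the kernel by step functions. Portier (2026) gives an elementary relative deviation inequality and applies it to density estimation on the line. That proof needs symmetrization and a bound on shatter coefficients.

**Conditioning on the inputs:** For unweighted local averages, Jiang (2019) and Bettinger et al. (2025) fix the inputs and take a union bound over the possible neighbourhoods. A second uniform bound then controls how many samples each neighbourhood contains.

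**Covering:** Another standard route, followed for example by Hansen (2008), applies an exponential inequality on a finite net and interpolates using the smoothness of the kernel. The numerator and the denominator are bounded separately.

**Borrowed ideas:** Writing a deviation of the Nadaraya–Watson ratio as the sign of one sum is a device from large deviations theory. It appears in the proof of Theorem 2.1 of Cherfi (2009), which continues the work of Louani (1999) and treats deviations of fixed size asymptotically. Bounding a supremum by showing that it persists on a small set, and then integrating an exponential moment, is the method of Salem and Zygmund (1954) for random trigonometric polynomials. Our kernel envelope is the usual bracket for a monotone function. The last step, from uniform accuracy to calibration, follows Lin et al. Our contribution is the combination: we put the envelope inside the signed sum, so that its *sign* persists on a ball.

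## 3 Full Calibration from One Exponential Moment

Section 3.1 recalls the classifier. Section 3.2 states the results, and Section 3.3 compares them and their proofs with earlier ones.

### 3.1 The Kernel Classifier

The network and the projection are trained on separate data, so we regard the embedding $X\mapsto Z\in\mathbb R^d$ as fixed. The calibration pairs $(Z_i,Y_i)_{i\le N}$ and the test pair $(Z,Y)$ are i.i.d., and $K\ge2$. With kernel $\phi$ and bandwidth $b$, KCal predicts
$$
\hat p_k(z)=\frac{\sum_{i=1}^N\phi\big(\frac{Z_i-z}{b}\big)\mathbf 1\{Y_i=k\}}{\sum_{i=1}^N\phi\big(\frac{Z_i-z}{b}\big)} . \tag{2}
$$
If the denominator vanishes, we let $\hat{\mathbf p}(z)$ be the uniform vector.

Class $k$ has probability $\pi_k>0$ and density $g_k$. The law $\mu$ of $Z$ has density $g=\sum_k\pi_kg_k$. Where $g>0$, the true class probabilities are $p_k=\pi_kg_k/g$. For $A\subseteq[K]$ we write $p_A=\sum_{k\in A}p_k$ and $\hat p_A=\sum_{k\in A}\hat p_k$.

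### 3.2 Theoretical Analysis: Errors Occupy Volume

We state the results here and prove them in Appendix A. Let $\mathbb B(z,r)$ denote an open Euclidean ball. Fix $\alpha\in(0,1]$, positive constants $H,U,L,c$, and Borel sets $D\subseteq\mathcal Z\subseteq\mathbb R^d$. Our assumptions are:

- **(A1)** $\phi(v)=\kappa(|v|)$ with $\kappa\ge0$ non-increasing, and $0<\int(1+|v|^\alpha)\phi(v)\,dv<\infty$. Rescaling $\phi$ does not change (2), so we take $\kappa(0)=1$.
- **(A2)** Each $g_k$ is at most $U$, vanishes outside $\mathcal Z$, and satisfies $|g_k(x)-g_k(u)|\le H|x-u|^\alpha$ for $x,u\in\mathcal Z$.
- **(A3)** For $z\in D$ and $0<r\le1$, we have $g(z)\ge L$ and $\mu(\mathbb B(z,r))\ge cr^d$.

Appendix B derives these from the hypotheses of the original proof. The first lemma is deterministic. It measures what changes when the query point moves.

**Lemma 3.1.** *Assume (A1) and (A2).*

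*(a) If $g(x),g(u)>0$, then $g(x)\,|p_A(x)-p_A(u)|\le H|x-u|^\alpha$ for every $A\subseteq[K]$.*

*(b) For $0<\varepsilon\le1$, let $\omega(v):=\kappa\big((|v|-\varepsilon)_+\big)-\kappa(|v|+\varepsilon)\in[0,1]$. Then $|\phi(v')-\phi(v)|\le\omega(v)$ whenever $|v'-v|\le\varepsilon$. Moreover $\int\omega\le J\varepsilon$, where $J$ depends only on $\phi$ and $d$.*

The second lemma is the core of the paper. If $\hat p_A(z)>q$, then $\sum_i\phi(\frac{Z_i-z}b)(\mathbf 1\{Y_i\in A\}-q)\ge 0$. After we add $\omega$ to each term, the sum stays nonnegative when $z$ moves by up to $\varepsilon b$. For $\varepsilon=b^\alpha$, this addition costs the same order as the smoothing bias. A margin of order $b^\alpha$ in $q$ pays for both.

**Lemma 3.2.** *Assume (A1)–(A3). For every $\gamma>0$ there is $C_0$, depending only on $\gamma,\phi,d,\alpha,H,U,L,c$, such that for all $N\ge1$, $b>0$ and $A\subseteq[K]$,*
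$$
\mathbb P\big\{\exists z\in D:\ \hat p_A(z)>p_A(z)+C_0b^\alpha\big\}\le\frac{\exp(-\gamma Nb^{d+2\alpha})}{c\,b^{d(1+\alpha)}} .
$$

We can now state the two theorems, numbered as in Lin et al. In both, the bandwidth is a function of $m:=\min_k\#\{i:Y_i=k\}$. The first concerns a single point, has its own hypotheses, and is not needed for the second.

**Theorem 3.3.** *Let each $g_k$ be $C^2$ on $\mathbb R^d$ with bounded second derivatives. Let $\phi$ be even, with $0\le\phi\le1$ and $0<\int(1+|v|^2)\phi(v)\,dv<\infty$. Let $b(m)=\Theta(m^{-1/(d+4)})$, and fix $\lambda\in(0,2)$ and $z$ with $g(z)>0$. There is $C$ such that for all $N$ and $k$,*
$$
\mathbb P\big\{m\ge1,\ |\hat p_k(z)-p_k(z)|>Cm^{-\frac{\lambda}{d+4}}\big\}\le\exp\big(-N^{\frac{4-2\lambda}{d+4}}\big).
$$
*In particular, $\hat{\mathbf p}(z)\to\mathbf p(z)$ almost surely as $N\to\infty$.*

**Theorem 3.4.** *Assume (A1)–(A3), and let $b(m)=\Theta\big((\log m/m)^{1/(d+2\alpha)}\big)$. For every $s\ge1$ there is $C$ such that for all $N$,*
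$$
\mathbb P\Big\{m\ge2,\ \sup_{z\in D}\|\hat{\mathbf p}(z)-\mathbf p(z)\|_1>Cr_m\Big\}\le N^{-s}. \tag{3}
$$
*If $\mu(D)=1$, then also*
$$
\mathbb P\big\{m\ge2,\ \mathrm{CE}(\hat{\mathbf p})>Cr_m\big\}\le N^{-s}. \tag{4}
$$
*The constant $C$ depends only on $s,\phi,d,\alpha,H,U,L,c$ and the constants in $\Theta(\cdot)$.*

The condition $m\ge2$ only excludes samples for which the prescribed bandwidth is zero or undefined.

### 3.3 Comparisons with Existing Proofs

Inequality (4) with $s=1$ implies (1). The quantity $\mathrm{CE}$ dominates the error in each class, and $N^{-1}\le(Km)^{-1}$ is below the right side of (1) for every possible value of $m$. Since $N\ge m$, Theorem 3.3 likewise implies the original pointwise bound, whose failure probability is $K\exp(-Bm^{(4-2\lambda)/(d+4)})$.

The table shows what happens to each step of the original argument.

| Task | Lin et al., with Jiang (2017) | This paper |
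|---|---|---|
| Supremum over inputs | Relative VC inequality and kernel approximation | One integral against $\mu$ |
| Class densities | $K$ uniform estimates | Not estimated |
| Class frequencies | Bernstein's inequality | Not estimated |
| Random denominator | Upper and lower perturbation of the ratio | Multiplied out |

The other routes in Section 2 first count something (shatter patterns or net points), and then need a separate uniform lower bound on the empirical denominator. Our proof has neither step. It also treats discontinuous kernels and kernels with polynomial tails without extra work.

## 4 Conclusion

The full calibration guarantee of KCal follows from the exponential moment of one i.i.d. sum, integrated over the query point. The proof uses no empirical process theory and gives a stronger bound than the original. The guarantee still deteriorates with the embedding dimension, and it still requires enough mass near every point of the support.

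## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

J. Bettinger, F. Portier and A. Saumard. On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132, 2025.

M. Cherfi. Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137, 2009.

U. Einmahl and D. M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 33(3), 2005.

S. Gadat, T. Klein and C. Marteau. Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Annals of Statistics*, 44(3), 2016.

E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Annales de l'IHP, Probabilités et Statistiques*, 38(6), 2002.

C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

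B. E. Hansen. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24(3), 2008.

H. Jiang. Uniform convergence rates for kernel density estimation. *ICML*, PMLR 70:1694–1703, 2017.

H. Jiang. Non-asymptotic uniform rates of consistency for k-NN regression. *AAAI*, 2019. arXiv:1707.06261.

Z. Lin, S. Trivedi and J. Sun. Taking a step back with KCal: Multi-class kernel-based calibration for deep neural networks. *ICLR*, 2023. arXiv:2202.07679.

D. Louani. Some large deviations limit theorems in conditional nonparametric statistics. *Statistics*, 33(2), 1999.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91, 1954.

J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll and T. B. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.

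# Appendix

**Overview of Appendices:** Appendix A contains all proofs. The main theorem uses only A.2, A.3 and A.5. Appendix B relates our assumptions to those of Lin et al.

## A Detailed Proofs

### A.1 Conventions

We write $V_d$ for the volume of the unit ball. The notation $b(m)=\Theta(h(m))$ means $a_1h(m)\le b(m)\le a_2h(m)$ for constants $a_1,a_2>0$. Events involving a supremum may be read in outer probability, since we enclose each in a measurable event.

In Definition 1 the calibration set is held fixed. Conditional probabilities are defined only up to null sets, so the essential supremum is a true supremum for a suitable version of them.

### A.2 Proof of Lemma 3.1

(a) Put $\beta_k:=\pi_k(\mathbf 1\{k\in A\}-p_A(u))$. Then $\sum_k|\beta_k|\le1$ and $\sum_k\beta_kg_k(u)=0$. Hence
$$
g(x)\big(p_A(x)-p_A(u)\big)=\sum_k\beta_kg_k(x)=\sum_k\beta_k\big(g_k(x)-g_k(u)\big), \tag{5}
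$$
and (A2) gives the claim.

(b) Both $\phi(v)$ and $\phi(v')$ lie between $\kappa(|v|+\varepsilon)$ and $\kappa((|v|-\varepsilon)_+)$, which gives the first assertion.

For $\tau\in(0,1)$, let $R_\tau$ be the radius of the ball $\{\phi>\tau\}$. The value $\omega(v)$ is the length of the set of levels $\tau$ with $\kappa(|v|+\varepsilon)\le\tau<\kappa((|v|-\varepsilon)_+)$. For each such level, $v$ lies in the shell $R_\tau-\varepsilon\le|v|\le R_\tau+\varepsilon$. Integrating the volumes of these shells gives
$$
\int\omega\le 2\varepsilon\, dV_d\int_0^1(R_\tau+1)^{d-1}\,d\tau=:J\varepsilon .
$$
Here $J<\infty$ because $V_d\int_0^1R_\tau^d\,d\tau=\int\phi<\infty$. ∎

### A.3 Proof of Lemma 3.2

Since $\int\phi>0$, we can choose $\rho\in(0,1]$ with $\kappa(2\rho)>0$. Set
$$
I:=\int|v|^\alpha\phi(v)\,dv,\qquad c_0:=c\rho^d\kappa(2\rho),\qquad t:=8+\frac{\gamma+HI+2UJ}{c_0},\qquad C_0:=t+\frac HL+\frac1\rho .
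$$
Let $\varepsilon:=b^\alpha$. The event in the lemma is empty unless $C_0\varepsilon<1$, so assume this. Then $t\varepsilon<1$, $\varepsilon<\min\{\rho,1/8\}$ and $b<1$.

Let $T:=\{u: g(u)>0,\ \operatorname{dist}(u,D)<\varepsilon b\}$. For $u\in T$ put $q(u):=p_A(u)+t\varepsilon$ and
$$
W_i(u):=\phi\Big(\frac{Z_i-u}b\Big)\big(\mathbf 1\{Y_i\in A\}-q(u)\big)+\omega\Big(\frac{Z_i-u}b\Big).
$$

**Step 1: An error makes the sum nonnegative on a ball.** Suppose $z\in D$ and $\hat p_A(z)>p_A(z)+C_0\varepsilon$. Let $u\in T\cap\mathbb B(z,\varepsilon b)$. Lemma 3.1(a) with $x=z$ gives $p_A(u)\le p_A(z)+(H/L)\varepsilon$. Therefore
$$
0\le q(u)<\hat p_A(z)\le1 .
$$
Multiplying by the denominator of (2) gives
$$
0\le\sum_{i=1}^N\phi\Big(\frac{Z_i-z}b\Big)\big(\mathbf 1\{Y_i\in A\}-q(u)\big)\le\sum_{i=1}^NW_i(u). \tag{6}
$$
The first inequality also holds when that denominator is zero. The second holds term by term, by Lemma 3.1(b) and $|\mathbf 1\{Y_i\in A\}-q(u)|\le1$.

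**Step 2: The exponential moment is less than one.** Fix $u\in T$. Write $W=W_1(u)$, $w=\phi(\frac{Z_1-u}b)$ and $\eta=\omega(\frac{Z_1-u}b)$. The substitution $x=u+bv$ and the two parts of Lemma 3.1 give
$$
\mathbb E\big[w\,(\mathbf 1\{Y_1\in A\}-p_A(u))\big]=\int_{g>0}\phi\Big(\frac{x-u}b\Big)g(x)\big(p_A(x)-p_A(u)\big)dx\le HI\,b^d\varepsilon,
\qquad \mathbb E\eta\le UJ\,b^d\varepsilon .
$$
Some $z\in D$ lies within $\rho b$ of $u$, and $w\ge\kappa(2\rho)$ when $Z_1\in\mathbb B(z,\rho b)$. So (A3) gives $\mathbb Ew\ge c_0b^d$.

Since $0\le q(u)\le2$ and $w,\eta\in[0,1]$, we have $|W|\le2w+\eta\le3$ and $W^2\le8w+2\eta$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\varepsilon W$:
$$
\begin{aligned}
\mathbb Ee^{\varepsilon W}&\le1+\varepsilon\big[HI\,b^d\varepsilon-(t-8)\,\varepsilon\,\mathbb Ew+(1+2\varepsilon)\,\mathbb E\eta\big]\\
&\le1+b^d\varepsilon^2\big[HI-(t-8)c_0+2UJ\big]\;=\;1-\gamma b^{d+2\alpha}.
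\end{aligned} \tag{7}
$$

**Step 3: Integrate.** Define
$$
F:=\int_T\exp\Big(\varepsilon\sum_{i=1}^NW_i(u)\Big)\,d\mu(u).
$$
Tonelli's theorem, independence and (7) give $\mathbb EF\le\exp(-\gamma Nb^{d+2\alpha})$. On the event in the lemma, (6) holds for $\mu$-almost every $u$ in some ball $\mathbb B(z,\varepsilon b)$ with $z\in D$. Then (A3) gives $F\ge c(\varepsilon b)^d=c\,b^{d(1+\alpha)}$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.3

This is Step 2 without the envelope $\omega$. Let $\theta:=\frac{4-2\lambda}{d+4}\in(0,1)$. Fix $j\in[N]$, and put $b:=b(j)$ and $\varepsilon:=j^{-\lambda/(d+4)}$. Then
$$
b^2\le a_2^2\,\varepsilon,\qquad Nb^d\varepsilon^2\ge a_1^dNj^{\theta-1}\ge a_1^dN^\theta .
$$
Because $\phi$ is even, the linear term in Taylor's formula integrates to zero. So there is $M$, independent of $j$ and $N$, with
$$
\Big|\int\phi(v)\big(g_l(z+bv)-g_l(z)\big)dv\Big|\le M\varepsilon\qquad\text{for all }l\in[K].
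$$
Let $w:=\phi(\frac{Z_1-z}b)$ and $c_1:=\frac12g(z)\int\phi$. For any $A\subseteq[K]$, this bound and (5) give
$$
\mathbb E\big[w\,(\mathbf 1\{Y_1\in A\}-p_A(z))\big]\le Mb^d\varepsilon,\qquad \mathbb Ew\ge(2c_1-M\varepsilon)b^d .
$$

Set $\gamma:=(2+1/\theta)a_1^{-d}$ and $C:=4+(\gamma+M)/c_1$. The event $\hat p_A(z)>p_A(z)+C\varepsilon$ is empty unless $C\varepsilon<1$. In that case $M\varepsilon<c_1$, so $\mathbb Ew\ge c_1b^d$. The variable $W:=w\,(\mathbf 1\{Y_1\in A\}-p_A(z)-C\varepsilon)$ then satisfies $|\varepsilon W|\le1$ and $W^2\le4w$. Hence
$$
\mathbb Ee^{\varepsilon W}\le1+b^d\varepsilon^2\big[M-(C-4)c_1\big]=1-\gamma b^d\varepsilon^2 .
$$
On the event, the $N$ sample copies of $W$ have a nonnegative sum. By Markov's inequality, its probability is at most $\exp(-(2+1/\theta)N^\theta)$.

Take a union over $j\in[N]$ and over $A=\{k\}$ and $A=[K]\setminus\{k\}$. Since $2N\le\exp((1+1/\theta)N^\theta)$, the total probability is at most $\exp(-N^\theta)$. The union includes $j=m$, which proves the bound. Almost sure convergence follows from the Borel–Cantelli lemma, because $m\to\infty$ almost surely. ∎

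### A.5 Proof of Theorem 3.4

We apply Lemma 3.2 to each label set $A$ and each value $j$ that $m$ can take. Fix an integer $j$ with $2\le j\le N/K$; in particular $N\ge4$. Put $b:=b(j)$, $a:=\min\{1,a_1^{d+2\alpha}\}$ and $Q:=j^{N/j}$. Since $N/j\ge K\ge2$, and $2^{x-1}\ge x$ for $x\ge2$,
$$
Q\ge2^K,\qquad Q\ge j\,2^{N/j-1}\ge N,\qquad Nb^{d+2\alpha}\ge a\log Q\ge a .
$$
The last inequality gives $b^{-d(1+\alpha)}\le(N/a)^2$, because $d(1+\alpha)\le2(d+2\alpha)$.

Choose $\gamma$ so that $\gamma a=s+4+|\log(ca^2)|$. Summed over the $2^K$ sets $A$, the bound of Lemma 3.2 is at most
$$
2^K\,\frac{N^2}{ca^2}\,Q^{-\gamma a}\le\frac{N^2}{ca^2}\,Q^{1-\gamma a}\le\frac{N^{3-\gamma a}}{ca^2}\le N^{-s-1}.
$$
There are fewer than $N$ values of $j$. So, with probability at least $1-N^{-s}$, none of these events occurs for any $j$. When $m\ge2$ we may take $j=m$, and then for all $z\in D$,
$$
\|\hat{\mathbf p}(z)-\mathbf p(z)\|_1=2\max_{A\subseteq[K]}\big(\hat p_A(z)-p_A(z)\big)\le2C_0\,b(m)^\alpha\le2C_0a_2^\alpha\,r_m .
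$$
This is (3) with $C=2C_0a_2^\alpha$.

Now fix such a calibration set and suppose $\mu(D)=1$. The prediction is a function of $Z$, so the tower property gives
$$
\hat p_k(Z)-\mathbb P\{Y=k\mid\hat{\mathbf p}(Z)\}=\mathbb E\big[\hat p_k(Z)-p_k(Z)\,\big|\,\hat{\mathbf p}(Z)\big].
$$
Take absolute values and sum over $k$. Almost surely the result is at most $\mathbb E\big[\|\hat{\mathbf p}(Z)-\mathbf p(Z)\|_1\mid\hat{\mathbf p}(Z)\big]\le Cr_m$. This is (4). ∎

## B Relation to the Original Assumptions

**Kernel:** Lin et al. list spherical symmetry and a finite second moment. Their proof invokes Jiang (2017), which also requires a finite, nonnegative, non-increasing radial profile with exponential decay. These conditions imply (A1).

The two listed conditions alone would not suffice. Take $Z$ uniform on $[0,1]$, an independent fair binary label, and $\phi(v)=|v|^{-1/2}e^{-v^2}$ for $v\ne0$. As $z\to Z_1$, the prediction $\hat p_1(z)$ tends to $0$ or $1$, while $\mathbb P\{Y=1\mid\hat{\mathbf p}(Z)\}=1/2$. So the supremum in (1) is almost surely $1/2$ for every $N$.

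**Densities that are Hölder on $\mathbb R^d$:** This is the setting of Jiang's theorem, and hence of the original proof. That proof also uses $g_k\le U$, and $g_k\ge L$ on the set $D$ over which the supremum is taken. These conditions give (A2) with $\mathcal Z=\mathbb R^d$.

They also give (A3). With $r_0:=\min\{1,(L/2H)^{1/\alpha}\}$, we have $g\ge L/2$ on $\mathbb B(z,r_0)$ for every $z\in D$. Hence $\mu(\mathbb B(z,r))\ge\frac L2V_dr_0^d\,r^d$ for $r\le1$. Theorem 3.4 therefore assumes nothing beyond what the original proof uses.

In this setting, (3) holds on every region where the density is bounded below. The passage to calibration, however, needs $\mu(D)=1$, and no continuous density on $\mathbb R^d$ allows this. The open set $\{0<g<L\}$ would be $\mu$-null and therefore empty. By connectedness, either $g\equiv0$ or $g\ge L$ everywhere, and neither is a probability density.

**Densities that are Hölder on their support:** To give the calibration statement content, one takes $D=\mathcal Z$ to be the support and lets the densities jump at its boundary. Theorem 3.4 covers this case as well. The ball condition in (A3) is then the usual regularity condition on the support (cf. Audibert and Tsybakov, 2007; Gadat et al., 2016).

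It holds, for example, when $g\ge L$ on a convex body $\mathcal Z$. For $z\in\mathcal Z$, $r\le1$ and $\delta:=r/(1+\operatorname{diam}\mathcal Z)$, the set $z+\delta(\mathcal Z-z)$ lies in $\mathcal Z\cap\mathbb B(z,r)$ and has volume $\delta^d\operatorname{vol}(\mathcal Z)$.

The ball condition cannot simply be dropped. Let $Z$ be uniform on $\mathcal Z=\bigcup_{j\ge1}[j,j+2^{-j}]$, let $Y$ be an independent fair binary label, and let $\phi$ be Gaussian. Both class densities equal $1$ on $\mathcal Z$. As $z\to\infty$, all the weight in (2) goes to the largest $Z_i$, so $\hat p_1(z)$ tends to $0$ or $1$. The supremum in (1) is again almost surely $1/2$, for every sample size and bandwidth.
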